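# Approximate solutions of continuous-time stochastic games with a transport error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a zero-sum game with a Lipschitz terminal payoff and a controlled generator of Lévy–Khintchine type, together with a model game of the same kind. The characteristics are bounded and continuous, and large jumps have a finite first moment. Averboukh's extremal shift turns a stable function of the model into a strategy for the original game, with an error containing the total variance of both noises. Under an Isaacs condition and a closeness condition of Lipschitz type, both implied by his assumptions, we construct a stepwise strategy whose error is governed by a truncated transport distance between the noises. The constant in the estimate is the best one that is independent of the dimension. We also prove a converse. For any two integrable Lévy noises, the largest gap between the values of games driven by them, over drifts of arbitrary size with a small Lipschitz constant, agrees with our bound up to absolute factors.

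## 1. Introduction

A zero-sum game in continuous time may be driven by an ordinary differential equation, a diffusion or a process with jumps. Under standard assumptions its value exists and is characterized by an Isaacs equation (see [16], [20] for the first setting, [9] for the second and [3] for the third). When this equation is hard to solve, one can solve a different game, called the model, and carry the solution over. Our purpose is to find how much is lost in this transfer.

The classical tool is the extremal shift of Krasovskii and Subbotin [16], used with a stochastic model by Krasovskii and Kotelnikova [15]. Averboukh [1, Theorem 1] extended it to two generators of Lévy–Khintchine type. From a $u$-stable function $c_+$ of the model he built a stepwise strategy that guarantees, in the limit of fine partitions, the outcome
$$c_+(t_0,x_0)+R\sqrt{Te^{(2+2K)T}\,\Theta},\qquad \Theta=\varkappa+M_0^1+M_0^2. \tag{1}$$
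Here $R$ and $K$ are Lipschitz constants of the payoff and the drift, $\varkappa$ is the squared uniform distance between the drifts, and $M_0^i$ bounds the second moment of the $i$-th noise. Thus (1) is informative only for nearly deterministic games. The error does not vanish even when the model coincides with the original game.

Estimates that vanish in this case are known for the Isaacs equations. Jakobsen and Karlsen [12] proved continuous dependence on the coefficients for equations of Lévy–Itô form. Transport distances between Lévy measures appear in [8], [14]. Guillen, Mou and Święch [10] used them to prove comparison principles; see also [4], [6]. Kang and Lim [13] found optimal Markovian couplings of square integrable Lévy processes for the quadratic cost. Stability of control problems in adapted transport distances is studied in [2]. To our knowledge, these works neither transfer strategies between two games of Lévy–Khintchine type nor determine the worst error for a given pair of Lévy noises.

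We obtain three results for bounded continuous characteristics and Lipschitz payoffs.

* Theorem 1 gives a strategy, computed from a supersolution of the model, whose error involves a transport cost between the noises in place of $M_0^1+M_0^2$. The noises may be degenerate, may be controlled by both players and need not have second moments. The main hypothesis, (L5), combines an Isaacs condition with a closeness condition. Estimate (1) is a special case, and the new constant is the best dimension-free one.
* Theorem 2 treats a model that is Lipschitz in the state and satisfies the Isaacs condition. The error then reduces to a pointwise distance between the generators, built from a cost that is quadratic for small displacements and linear for large ones.
* Theorem 3 shows that, for *every* pair of integrable Lévy noises, this distance gives the true order of the worst error when the size of the drift is unrestricted. The quadratic transport distance does not have this property.

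Aiming by means of an inf-convolution comes from deterministic games [20]. Adding a small auxiliary noise, and estimating occupation times through the Monge–Ampère equation, are ideas of Krylov [17]. Święch [21] used related regularizations in diffusion games, and Sîrbu [19] obtained stepwise strategies for such games by Perron's method. The coupling argument in Lemma 5 follows [10], [6]. Like [1], we give no rate in the step of the partition.

Section 2 fixes the setting. Section 3 defines the strategy and states the main theorem, which is proved in Section 4. Section 5 deals with stable functions and the value of the model, and Section 6 with optimality.

## 2. Definitions and assumptions

On any Euclidean space put $\ell(h)\triangleq\sqrt{1+|h|^2}-1$. Then $\frac13\min\{|h|^2,|h|\}\le\ell(h)\le\min\{|h|^2,|h|\}$.

A *noise* on $\mathbb R^d$ is a pair $N=(G,\nu)$, where $G$ is a nonnegative symmetric matrix and $\nu$ is a measure with $\nu(\{0\})=0$ and $\int\ell\,d\nu<\infty$. A *triplet* is $a=(b,G,\nu)$ with $b\in\mathbb R^d$. We regard a noise as a triplet with $b=0$, and put $\|a\|\triangleq|b|+\operatorname{tr}G+\int\ell\,d\nu$.

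Let $\mathcal D$ be the class of smooth functions whose derivatives of all positive orders are bounded. Let $\mathcal J$ be the class of Lipschitz functions on $\mathbb R^d$ having a second-order Taylor expansion at $0$. For $\psi\in\mathcal J$ set
$$a[\psi]\triangleq\langle b,\nabla\psi(0)\rangle+\tfrac12\operatorname{tr}\big(G\nabla^2\psi(0)\big)+\int\big[\psi(h)-\psi(0)-\langle h,\nabla\psi(0)\rangle\big]\nu(dh).$$

The original game ($i=1$) and the model ($i=2$) are given by triplets $a^i(t,x,u,v)=(b^i,G^i,\nu^i)$, with noises $N^i=(G^i,\nu^i)$ and generators
$$L^i_t[u,v]\varphi(x)\triangleq a^i(t,x,u,v)[\varphi(x+\cdot)],\qquad t\in[0,T].$$
The payoff is $\mathbb Eg(X(T))$. It is minimized by the first player, who chooses $u\in U$, and maximized by the second, who chooses $v\in V$. The following conditions are assumed throughout.

* **(L1)** $U$ and $V$ are compact metric spaces.
* **(L2)** $b^i$ and $G^i$ are continuous, and the finite measures $\ell(h)\nu^i(t,x,u,v,dh)$ are weakly continuous in $(t,x,u,v)$.
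* **(L3)** $\|a^i\|\le M$ for some constant $M$.
* **(L4)** $g$ is $R$-Lipschitz.

A family of triplets $a$ satisfies the *Isaacs condition* if for all $t,x$ and $\psi\in\mathcal D$
$$\min_u\max_v a(t,x,u,v)[\psi]=\max_v\min_u a(t,x,u,v)[\psi].$$

Next we define the discrepancy between two noises. Let $W^2(G,G')$ be the least value of $\mathbb E|\xi-\xi'|^2$ over pairs of centered random vectors with covariances $G$ and $G'$. Its square root is the Bures–Wasserstein metric, which is continuous. A *coupling* of $\nu$ and $\nu'$ is a measure $\pi$ on $\mathbb R^{2d}\setminus\{0\}$ whose marginals coincide with $\nu$ and $\nu'$ outside the origin. For $\rho>0$ put
$$q_\rho(h)\triangleq\min\{|h|^2,4\rho|h|\},\qquad D_\rho(N,N')\triangleq W^2(G,G')+\inf_\pi\int q_\rho(h-h')\,\pi(dh,dh').$$
Clearly $D_\rho(N,N)=0$, $D_\rho(N,0)=\operatorname{tr}G+\int q_\rho\,d\nu$, and
$$D_\rho\le D_{\rho'}\le(\rho'/\rho)D_\rho\quad\text{for }\rho\le\rho'. \tag{2}$$

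The function $\sqrt{D_\rho}$ satisfies the triangle inequality. Indeed, two couplings can be glued along their common marginal outside the origin, the remaining mass being placed on triples $(h,0,0)$ and $(0,0,h'')$. Minkowski's inequality then applies because $\sqrt{q_\rho}$ is subadditive.

The last assumption, needed for Theorem 1, relates the two games.

* **(L5)** There are $\beta,\varepsilon>0$ and decompositions $N^i=\bar N^i+\tilde N^i$ into sums of noises with the following properties. The triplets $\bar a^i=(b^i,\bar N^i)$ satisfy (L2), and at least one of them satisfies the Isaacs condition. For all $t,x,y,u,v$ and $\rho=\sqrt{|x-y|^2+\varepsilon^2}$,
$$2\langle x-y,\,b^1(t,x,u,v)-b^2(t,y,u,v)\rangle+D_\rho\big(\bar N^1(t,x,u,v),\bar N^2(t,y,u,v)\big)+m_\rho\le\beta\rho^2, \tag{3}$$
where $m_\rho\triangleq\sup D_\rho(\tilde N^1,0)+\sup D_\rho(\tilde N^2,0)$, the suprema being over $(t,x,u,v)$.

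The parts $\bar N^i$ are matched with each other, while the parts $\tilde N^i$ are paid for in full. The setting of [1] corresponds to $\bar N^i=0$. The main new case is $\tilde N^i=0$.

We use the weak formulation in which the opponent's control is an arbitrary progressively measurable process.

**Definition 1.** A *stepwise strategy* $\mathfrak u$ of the first player consists of a partition $\Delta=\{t_l\}$ of $[t_0,T]$ and Borel rules $u_l(X(t_0),\dots,X(t_l),\eta_0,\dots,\eta_l)\in U$. The variables $\eta_l$ are uniformly distributed on $[0,1]$ and serve for randomization.

**Definition 2.** A *realization* of $\mathfrak u$ from $(t_0,x_0)$ in game $i$ is a filtered probability space carrying a càdlàg adapted process $X$, progressively measurable controls $u,v$ and variables $\eta_l$ such that:

1. $X(t_0)=x_0$, and $u=u_l$ on $[t_l,t_{l+1})$;
2. $\eta_l$ is $\mathcal F_{t_l}$-measurable and independent of the $\sigma$-algebra generated by $X(t_l)$ and all $\mathcal F_s$, $s<t_l$;
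3. $\varphi(t,X(t))-\int_{t_0}^t(\partial_s+L^i_s[u(s),v(s)])\varphi(s,X(s))\,ds$ is a martingale for each $\varphi\in\mathcal D$.

By (L3) and a cut-off argument, it is enough to check condition 3 for time-independent $\varphi\in C_b^2$.

Let $J^*(t_0,x_0,\mathfrak u)$ be the supremum of the payoff over all realizations. Strategies $\mathfrak v$ of the second player are defined symmetrically, and $J_*(t_0,x_0,\mathfrak v)$ is the corresponding infimum. In game $i$ put
$$\mathrm{Val}^i_+\triangleq\inf_{\mathfrak u}J^*,\qquad \mathrm{Val}^i_-\triangleq\sup_{\mathfrak v}J_*.$$

*Remark 1.* For constant controls and any initial law, the martingale problem is solvable by the positive maximum principle [7, Theorem 4.5.4]. Here time and controls are adjoined to the state, and (L3) excludes explosion. By concatenation any two strategies $\mathfrak u,\mathfrak v$ have a common realization. Hence $\mathrm{Val}^i_-\le\mathrm{Val}^i_+$.

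## 3. Extremal shift with a random guide

**Definition 3.** A lower semicontinuous function $c:[0,T]\times\mathbb R^d\to\mathbb R$ is an *upper function* of the model if $c-g$ is bounded, $c(T,\cdot)\ge g$, and
$$\partial_t\varphi(t,y)+\max_v\min_uL^2_t[u,v]\varphi(t,y)\le0 \tag{4}$$
whenever $\varphi\in\mathcal D$ and $c-\varphi$ attains its global minimum at $(t,y)$ with $t<T$. A function $c$ is a *lower function* if $-c$ is an upper function for the payoff $-g$ with the players interchanged.

Every $u$-stable function in the sense of [1] majorizes an upper function given by a simple formula (Proposition 1 below).

Let $c$ be an upper function. The strategy depends on parameters $\kappa\in(0,1)$, $\Lambda\ge1$ and $\sigma,r>0$. On the strip $\mathbb S\triangleq[-\kappa,T-\kappa]\times\mathbb R^d$ define the penalty and the *envelope* by
$$\Phi(\tau,z)\triangleq(R+\kappa)\sqrt{e^{\beta(T-\tau)}(|z|^2+\varepsilon^2)-\varepsilon^2},$$
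$$w(\tau,x)\triangleq\min_{s\in[0,T],\,y\in\mathbb R^d}\big\{c(s,y)+\Phi(\tau,x-y)+\Lambda\ell(\tau-s)\big\}. \tag{5}$$
Let $w_r$ be the convolution of $w$ with a standard mollifier of radius $r$. It is defined on a slightly narrower strip.

For a function $f$ and a point $\zeta=(\tau,z)$ write $f^\zeta(h)\triangleq f(\tau,z+h)$. Choose a Borel selection
$$\hat u(t,x,\zeta)\in\operatorname*{Argmin}_{u}\ \max_v a^1(t,x,u,v)[w_r^\zeta].$$
Given a partition $\Delta$, use $\eta_l$ to draw a vector $e_l$ uniformly from $\{-1,1\}^{d+1}$. Put
$$\xi_0\triangleq0,\qquad \xi_{l+1}\triangleq\xi_l+\sigma\sqrt{t_{l+1}-t_l}\;e_{l+1},\qquad \zeta_l\triangleq(t_l,X(t_l))+\xi_l.$$
Thus the guide $\zeta_l$ is the current position displaced by a slow random walk. On $[t_l,t_{l+1})$ the strategy $\hat{\mathfrak u}_\Delta$ uses the control $\hat u(t_l,X(t_l),\zeta_l)$. If $w_r$ is not defined at $\zeta_l$, it uses a fixed element of $U$.

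Denote the mesh of $\Delta$ by $d(\Delta)$, and set
$$\mathcal E(t_0)\triangleq R\varepsilon\sqrt{e^{\beta(T-t_0)}-1}.$$

**Theorem 1.** *Assume (L1)–(L5). Let $c$ be an upper function of the model, and let $t_0<T$, $x_0\in\mathbb R^d$, $\gamma>0$. The parameters $\kappa,\Lambda,\sigma,r$ can be chosen so that in the original game*
$$\lim_{\delta\downarrow0}\sup\{J^*(t_0,x_0,\hat{\mathfrak u}_\Delta):d(\Delta)\le\delta\}\le c(t_0,x_0)+\mathcal E(t_0)+\gamma.$$

The term $\gamma$ can be removed by letting the parameters vary slowly with $d(\Delta)$. Interchanging the players gives the following.

**Corollary 1.** *Under (L1)–(L5), if $c$ is an upper function and $c'$ is a lower function of the model, then*
$$c'-\mathcal E\le\mathrm{Val}^1_-\le\mathrm{Val}^1_+\le c+\mathcal E.$$

**Corollary 2.** *Assume (L1)–(L4). Suppose that $|b^1-b^2|^2\le\varkappa$ and $\operatorname{tr}G^i+\int|h|^2d\nu^i\le M_0^i$, and that one of the drifts is $K$-Lipschitz in $x$ and satisfies the Isaacs condition. Then Theorem 1 and Corollary 1 hold with the error*
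$$R\sqrt{\Theta\,\frac{e^{(2K+1)T}-1}{2K+1}},\qquad\Theta=\varkappa+M_0^1+M_0^2.$$

*Proof.* Take $\bar N^i=0$. The left side of (3) is at most $(2K+1)|x-y|^2+\Theta$. So (L5) holds with $\beta=2K+1$ and any positive $\varepsilon$ such that $\beta\varepsilon^2\ge\Theta$. ∎

This contains (1), with the continuity hypotheses of [1] read as (L2) and outcomes understood as in Definition 2. If one constant noise is added to both games, it can be put into $\bar N^1=\bar N^2$. The error then stays the same however large that noise is.

## 4. Properties of the envelope

Below $C$ denotes constants that do not depend on $\kappa,\Lambda,\sigma,r,\Delta$ or on the realization. By (L3),
$$|L^i_t[u,v]\varphi|\le C\big(\sup|\nabla\varphi|+\sup|\nabla^2\varphi|\big). \tag{6}$$

**Lemma 1.** *In any realization $\mathbb E(|X(t)-X(s)|\mid\mathcal F_s)\le C\sqrt{t-s}$ for $s\le t$. Moreover, $\mathbb E|X(\theta)-x_0|\le C$ for each stopping time $\theta$ with finitely many values.*

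*Proof.* Let $0<\delta\le1$. Condition 3 of Definition 2 and (6), applied to $\ell((\cdot-y)/\delta)$ for a dense set of $y$, give
$$\mathbb E\big(\ell((X(t)-X(s))/\delta)\mid\mathcal F_s\big)\le C(t-s)/\delta^2.$$
Take $\delta^2=(t-s)/T$ and use $|h|\le1+\ell(h)$. The second claim follows by optional stopping with $\delta=1$ and $y=x_0$. ∎

Let $g_\delta$ be the mollification of $g$ of radius $\delta\in(0,1]$. By (6) there is $C_0$ with $|L^2_t[u,v]g_\delta|\le C_0/\delta-1$. Put
$$\varphi^\pm_\delta(t,x)\triangleq g_\delta(x)\pm\big(R\delta+C_0(T-t)/\delta\big).$$

**Lemma 2.** *Each $\varphi_\delta^+$ is an upper function. Every upper function satisfies $c(t,x)\ge g(x)-C\sqrt{T-t}$.*

*Proof.* At a minimum point of $\varphi_\delta^+-\varphi$ with $t<T$ we have $(\partial_t+L^2_t)\varphi\le(\partial_t+L^2_t)\varphi_\delta^+<0$ for all controls. This proves the first claim.

For $\gamma>0$ the function $c-\varphi^-_\delta+\gamma\ell(x)$ attains its minimum. Since $(\partial_t+L^2_t)\varphi_\delta^-\ge1$, for small $\gamma$ inequality (4) forces the minimum point to lie on $\{t=T\}$, where the function is nonnegative. Hence $c\ge\varphi^-_\delta$. Take $\delta^2=(T-t)/T$. ∎

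**Lemma 3.**

1. *For $\psi\in\mathcal J$ and $\gamma>0$ there is $\psi_\gamma\in\mathcal D$ such that $\psi_\gamma\le\psi$, $\psi_\gamma(0)=\psi(0)$ and $|a[\psi_\gamma]-a[\psi]|\le4\gamma\|a\|$ for all triplets $a$.*
2. *Let $\ell\nu_n\to\ell\nu$ weakly, and let continuous functions $A_n$ converge to $A$ locally uniformly. If $A_n\le C'\ell$ for some $C'$, then $\limsup\int A_n\,d\nu_n\le\int A\,d\nu$.*

*Proof.* 1. Let $P$ be the Taylor polynomial of $\psi$. Choose $\delta\le1/2$ with $|\psi-P|\le\gamma\ell$ for $|h|\le2\delta$. Let $\chi$ be a smooth cut-off equal to $1$ for $|h|\le\delta$ and to $0$ for $|h|\ge2\delta$. Let $\psi'$ be a mollification of $\psi$ with $|\psi'-\psi|\le\gamma\ell(\delta)$. The function $\chi P+(1-\chi)\psi'$ has Taylor polynomial $P$ and differs from $\psi$ by at most $\gamma\ell$. Subtract $\gamma\ell$ from it.

2. For $\chi\in C_c(\mathbb R^d\setminus\{0\})$ with $0\le\chi\le1$,
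$$\int(C'\ell-A_n)\,d\nu_n\ge\int\chi(C'\ell-A_n)\,d\nu_n\to\int\chi(C'\ell-A)\,d\nu.$$
Let $\chi\uparrow1$ and use $\int\ell\,d\nu_n\to\int\ell\,d\nu$. ∎

By part 1 the Isaacs condition extends to all $\psi\in\mathcal J$. By part 2, applied with both signs, $a^i(t,x,u,v)[\psi]$ is continuous for $\psi\in\mathcal J$. Likewise $a^i(t,x,u,v)[f^\zeta]$ is continuous in $(t,x,u,v,\zeta)$ for $f\in\mathcal D$.

**Lemma 4.** *The minimum in (5) is attained. The function $w$ is Lipschitz and semiconcave on $\mathbb S$, and its Lipschitz constant in $x$ is bounded independently of $\Lambda$. If $\tau\ge-2/\Lambda$, then every minimizer $(s,y)$ satisfies*
$$\kappa|x-y|+\Lambda\ell(\tau-s)\le C,\qquad w(\tau,x)\ge g(x)-C\sqrt{T-s}. \tag{7}$$

*Proof.* We have $\Phi(\tau,z)\ge(R+\kappa)|z|$. By Lemma 2 the expression minimized in (5) is therefore at least
$$g(x)-C\sqrt{T-s}+\kappa|x-y|+\Lambda\ell(\tau-s).$$
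For $s=\max\{\tau,0\}$ and $y=x$ it is at most $g(x)+C+\Lambda\ell(\min\{\tau,0\})$. This gives attainment and (7).

It also bounds $|x-y|$ on all of $\mathbb S$ by a constant depending on $\kappa,\Lambda$. So on each unit ball $w$ is the minimum of smooth functions whose first and second derivatives are bounded independently of the ball. The Lipschitz constant in $x$ is at most that of $\Phi$. ∎

We record the properties of the penalty. Put $\lambda=(R+\kappa)e^{\beta(T-\tau)/2}$, $\rho=\sqrt{|z|^2+\varepsilon^2}$ and $k=\lambda^2/\Phi(\tau,z)$. Then
$$\nabla\Phi=kz,\qquad\partial_\tau\Phi=-\tfrac k2\beta\rho^2,\qquad \Phi(\tau,z+h)-\Phi(\tau,z)-k\langle z,h\rangle\le\tfrac k2q_\rho(h). \tag{8}$$
In the last inequality, the bound $\frac k2|h|^2$ follows from concavity of the square root. The bound $2k\rho|h|$ holds because $\Phi(\tau,\cdot)$ is $\lambda$-Lipschitz and $\lambda\le k\rho$.

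Let $Q$ be the compact set of triples $(t,x,\zeta)$ such that
$$0\le t\le T-2\kappa,\qquad|x-x_0|\le1/\kappa,\qquad|\zeta-(t,x)|\le1/\Lambda.$$
Put
$$H(t,x,\zeta;f)\triangleq\partial_\tau f(\zeta)+\min_u\max_va^1(t,x,u,v)[f^\zeta].$$
Call $\zeta$ an *Alexandrov point* if $w$ has a second-order Taylor expansion at $\zeta$. Since $w$ is semiconcave, almost every point has this property [5, Theorem A.2].

**Lemma 5.** *Fix $\kappa$. If $\Lambda$ is large enough, then $H(t,x,\zeta;w)\le\kappa$ whenever $(t,x,\zeta)\in Q$ and $\zeta$ is an Alexandrov point.*

*Proof.* Suppose that the claim fails for $\Lambda_n\to\infty$ at triples $(t_n,x_n,\zeta_n)$, where $\zeta_n=(\tau_n,z_n)$. In this proof $w$ denotes the envelope for $\Lambda_n$. Let $(s_n,y_n)$ be a minimizer in (5) at $\zeta_n$. By (7) the points $y_n$ are bounded and $s_n-t_n\to0$. In particular $s_n<T$ for large $n$.

Let $\rho_n,k_n$ be the quantities in (8) at $(\tau_n,z_n-y_n)$. They are bounded. Put $p_n=k_n(z_n-y_n)$ and $q_n=q_{\rho_n}$. The expression in (5) with $(s,y)=(s_n,y_n)$ touches $w$ from above at $\zeta_n$, so
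$$\nabla_xw(\zeta_n)=p_n,\qquad\partial_\tau w(\zeta_n)=-\tfrac{k_n}2\beta\rho_n^2+\Lambda_n\ell'(\tau_n-s_n). \tag{9}$$

*Step 1: a test function for the model.* Define
$$A_n(h)\triangleq w(\tau_n,z_n+h)-w(\zeta_n)-\langle p_n,h\rangle-\tfrac1n\ell(h),$$
$$B_n(h')\triangleq\sup_h\big[A_n(h)-\tfrac{k_n}2q_n(h-h')\big].$$
Use $(s,y_n+h')$ as a competitor in (5) at the point $(\tau_n,z_n+h)$. By (8),
$$\begin{aligned}A_n(h)+\tfrac1n\ell(h)-\tfrac{k_n}2q_n(h-h')\le{}&c(s,y_n+h')-c(s_n,y_n)-\langle p_n,h'\rangle\\&+\Lambda_n\big[\ell(\tau_n-s)-\ell(\tau_n-s_n)\big].\end{aligned} \tag{10}$$
Taking $s=s_n$, $h'=0$ here, and $h=0$ in the definition of $B_n$, we get
$$A_n\le\tfrac{k_n}2q_n-\tfrac1n\ell,\qquad B_n\ge-\tfrac{k_n}2q_n,\qquad A_n(0)=B_n(0)=0. \tag{11}$$
The functions $A_n$ and $B_n$ are Lipschitz uniformly in $n$, because $w(\tau_n,\cdot)$ and $q_n$ are.

Let us check that $B_n\in\mathcal J$. Fix $n$ and let $h'\to0$. By (11) the expression defining $B_n(h')$ is at most
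$$-\tfrac1n\ell(h)+\tfrac{k_n}2\big[q_n(h)-q_n(h-h')\big],$$
while at $h=0$ it equals $-\frac{k_n}2|h'|^2$. Since $q_n$ is Lipschitz, only small $h$ matter in the supremum. For these $q_n$ is quadratic, so only $|h|\le3nk_n|h'|$ matter. The same restriction is valid for the Taylor polynomial $P_n$ of $A_n$, as $P_n(h)\le\frac12(k_n-\frac1n)|h|^2$. Therefore
$$B_n(h')=\max_h\big[P_n(h)-\tfrac{k_n}2|h-h'|^2\big]+o(|h'|^2),$$
and the maximum is a quadratic form in $h'$. Thus $B_n\in\mathcal J$, $\nabla B_n(0)=0$, and for all $h,h'$
$$\langle\nabla^2A_n(0)h,h\rangle-\langle\nabla^2B_n(0)h',h'\rangle\le k_n|h-h'|^2. \tag{12}$$

Put $\psi_n^1=\langle p_n,\cdot\rangle+A_n$ and $\psi_n^2=\langle p_n,\cdot\rangle+B_n$. By (10), the function
$$c(s,y)-\psi_n^2(y-y_n)+\Lambda_n\ell(\tau_n-s)$$
has a global minimum at $(s_n,y_n)$. Hence (4) and part 1 of Lemma 3 give
$$\Lambda_n\ell'(\tau_n-s_n)+\max_v\min_ua^2(s_n,y_n,u,v)[\psi_n^2]\le0.$$
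Combining this with (9) and the assumed failure of the claim, we obtain
$$\begin{aligned}\kappa\le{}&-\tfrac{k_n}2\beta\rho_n^2+\min_u\max_va^1(t_n,x_n,u,v)[\psi_n^1]\\&-\max_v\min_ua^2(s_n,y_n,u,v)[\psi_n^2]+M/n.\end{aligned} \tag{13}$$

*Step 2: a common pair of controls.* By (11), every noise $N$ satisfies
$$N[\psi_n^1]\le\tfrac{k_n}2D_{\rho_n}(N,0),\qquad-N[\psi_n^2]\le\tfrac{k_n}2D_{\rho_n}(N,0).$$
So in (13) we may replace $a^i$ by $\bar a^i$ at the cost of $\frac{k_n}2m_{\rho_n}$.

If one of two continuous functions $f^1,f^2$ on $U\times V$ has equal minimax and maximin, then
$$\min_u\max_vf^1-\max_v\min_uf^2\le\max_{u,v}(f^1-f^2).$$
By the Isaacs condition there are therefore $u_n,v_n$ such that
$$\kappa\le\tfrac{k_n}2(m_{\rho_n}-\beta\rho_n^2)+\bar a^1_n[\psi_n^1]-\bar a^2_n[\psi_n^2]+M/n,$$
where $\bar a_n^1=\bar a^1(t_n,x_n,u_n,v_n)$ and $\bar a_n^2=\bar a^2(s_n,y_n,u_n,v_n)$. Write $\bar a_n^i=(b_n^i,\bar G_n^i,\bar\nu_n^i)$. Substituting random vectors with covariances $\bar G_n^1,\bar G_n^2$ into (12), we get
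$$\begin{aligned}\kappa\le{}&\tfrac{k_n}2\big[m_{\rho_n}-\beta\rho_n^2+2\langle z_n-y_n,b_n^1-b_n^2\rangle+W^2(\bar G_n^1,\bar G_n^2)\big]\\&+\int A_n\,d\bar\nu_n^1-\int B_n\,d\bar\nu_n^2+M/n.\end{aligned} \tag{14}$$

*Step 3: the limit.* Along a subsequence $t_n,s_n\to t$, $x_n,z_n\to x$ and $(y_n,u_n,v_n,k_n)\to(y,u,v,k)$. Then $\rho_n\to\rho=\sqrt{|x-y|^2+\varepsilon^2}$, and $m_{\rho_n}\to m_\rho$ by (2). We may also assume that $A_n\to A$ and $B_n\to B$ locally uniformly. The limits satisfy
$$A(0)=B(0)=0,\qquad A(h)-B(h')\le\tfrac k2q_\rho(h-h').$$

Let $\pi$ be any coupling of $\bar\nu^1=\bar\nu^1(t,x,u,v)$ and $\bar\nu^2=\bar\nu^2(t,y,u,v)$. By (11) and part 2 of Lemma 3,
$$\limsup\Big(\int A_n\,d\bar\nu_n^1-\int B_n\,d\bar\nu_n^2\Big)\le\int A\,d\bar\nu^1-\int B\,d\bar\nu^2\le\frac k2\int q_\rho(h-h')\,d\pi.$$
The middle expression is well defined because $A$ and $-B$ are bounded above by a multiple of $\ell$. Minimize over $\pi$. By (3), the upper limit of the right side of (14) is nonpositive. This contradicts $\kappa>0$. ∎

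Mollification need not preserve the inequality of Lemma 5, since $H$ is not convex. The next lemma shows that the random walk compensates for this. Here $\triangle$ is the Laplacian in $\mathbb R^{d+1}$.

**Lemma 6.** *Let $\Lambda\ge4/\kappa$ be as in Lemma 5. For all sufficiently small $\sigma$, and then all sufficiently small $r$, there is a $\kappa$-Lipschitz function $\psi\in\mathcal D$ on $\mathbb R^{d+1}$ such that $\Psi\triangleq w_r-\psi$ satisfies*
$$\partial_\tau\Psi(\zeta)+a^1(t,x,\hat u(t,x,\zeta),v)[\Psi^\zeta]+\tfrac{\sigma^2}2\triangle\Psi(\zeta)\le4\kappa \tag{15}$$
*for all $(t,x,\zeta)\in Q$ and $v\in V$.*

*Proof.* The functions $w_r$ are Lipschitz and semiconcave uniformly in $r$. Hence $H(\cdot\,;w_r)\le C_1$ on $Q$, with $C_1>0$ independent of $r$. For the same reason we can fix $\sigma$ so that $\frac{\sigma^2}2\triangle w_r\le\kappa$ for all $r$.

Let $\Sigma_r$ be the compact set of those $\zeta$ for which $H(t,x,\zeta;w_r)\ge2\kappa$ with some $(t,x,\zeta)\in Q$. We claim that its Lebesgue measure $|\Sigma_r|$ tends to $0$ as $r\to0$.

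Let $\zeta$ be an Alexandrov point. Convolving the Taylor expansion with the derivatives of the mollifier shows that the first and second derivatives of $w_r$ at $\zeta$ converge to those of $w$. Suppose that $H(t_n,x_n,\zeta;w_{r_n})\ge2\kappa$, where $r_n\to0$, $(t_n,x_n,\zeta)\in Q$ and $(t_n,x_n)\to(t,x)$. Let $u$ attain the minimum in $H(t,x,\zeta;w)$. Let $v_n$ maximize $a^1(t_n,x_n,u,\cdot)[w_{r_n}^\zeta]$, and assume that $v_n\to v$. Part 2 of Lemma 3 gives
$$2\kappa\le\partial_\tau w(\zeta)+a^1(t,x,u,v)[w^\zeta]\le H(t,x,\zeta;w),$$
contrary to Lemma 5. Thus almost every point lies outside $\Sigma_r$ for all small $r$. The sets $\Sigma_r$ are uniformly bounded, so the claim follows by dominated convergence.

We now argue as in the transport proof of the isoperimetric inequality. Take a nonempty bounded open set $O\supset\Sigma_r$ with $|O|\le|\Sigma_r|+r$. By the theorems of Brenier and McCann [22, Theorems 2.12 and 4.8], there is a convex function $\phi$ whose gradient carries Lebesgue measure on $O$ to Lebesgue measure on the centered ball of the same volume, and $\det\nabla^2\phi=1$ almost everywhere in $O$. Replace $\phi$ by the supremum of its supporting affine functions with slopes in this ball. This does not change it on $O$, and makes it globally Lipschitz with constant at most $C|O|^{1/(d+1)}$.

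By the inequality of arithmetic and geometric means, $\triangle\phi\ge1$ almost everywhere in $O$. By convexity this also holds in the sense of distributions. Mollify $\phi$ with a radius smaller than the distance from $\Sigma_r$ to the complement of $O$, and multiply by $2C_1/\sigma^2$. We obtain a convex $\psi\in\mathcal D$ with $\frac{\sigma^2}2\triangle\psi\ge C_1$ on $\Sigma_r$.

For small $r$ the Lipschitz constant of $\psi$ is at most $\kappa/(1+M)$. Convexity then gives $\partial_\tau\psi(\zeta)+a^1[\psi^\zeta]\ge-\kappa$ for all controls. Consequently the left side of (15) is at most
$$H(t,x,\zeta;w_r)+2\kappa-\tfrac{\sigma^2}2\triangle\psi(\zeta).$$
This does not exceed $4\kappa$, whether or not $\zeta\in\Sigma_r$. ∎

*Proof of Theorem 1.* Let $3\kappa<T-t_0$. Choose $\Lambda$ as in Lemma 6 and so large that (7) implies $|\tau-s|\le\kappa$. Then choose $\sigma$ and $r$ as in Lemma 6, with
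$$(d+1)T\sigma^2\Lambda^2\le\kappa,\qquad r\le\kappa/2,\qquad|w-w_r|\le\kappa.$$

Consider any realization of $\hat{\mathfrak u}_\Delta$. Let $j$ be the first index $l$ such that
$$t_l>T-3\kappa,\quad\text{or}\quad|X(t_l)-x_0|>1/\kappa,\quad\text{or}\quad|\xi_l|>1/\Lambda.$$
If $d(\Delta)$ is small, then $t_j\le T-2\kappa$ and $|\xi_j|\le2/\Lambda$. So $\Psi$ is defined at all points used below.

Put $\delta_l=t_{l+1}-t_l$ and work on the event $\{l<j\}$, where $(t_l,X(t_l),\zeta_l)\in Q$. Averaging over $e_{l+1}$ and using Taylor's formula and Lemma 1, we get
$$\mathbb E(\Psi(\zeta_{l+1})\mid\mathcal F_{t_l})=\mathbb E\big(\Psi((t_{l+1},X(t_{l+1}))+\xi_l)\mid\mathcal F_{t_l}\big)+\tfrac{\sigma^2}2\delta_l\triangle\Psi(\zeta_l)+O(\delta_l^{3/2}).$$
The vector $\xi_l$ is $\mathcal F_{t_l}$-measurable and takes finitely many values. Hence condition 3 of Definition 2 applies to $\Psi(\cdot+\xi_l)$ on $[t_l,t_{l+1}]$. The integrand in that condition is bounded, and uniformly continuous on compact sets. By Lemma 1, freezing its time and state at $(t_l,X(t_l))$ causes an error $o(\delta_l)$ in the conditional expectation, uniformly in $l$ and in the realization. Thus (15) yields
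$$\mathbb E(\Psi(\zeta_{l+1})\mid\mathcal F_{t_l})\le\Psi(\zeta_l)+5\kappa\delta_l$$
on $\{l<j\}$ for small $d(\Delta)$.

Summing, we obtain $\mathbb E\Psi(\zeta_j)\le\Psi(\zeta_0)+5\kappa T$. Since $\psi$ is $\kappa$-Lipschitz and $\mathbb E|\zeta_j-\zeta_0|\le C$,
$$\mathbb Ew(\zeta_j)\le w(t_0,x_0)+C\kappa\le c(t_0,x_0)+\Phi(t_0,0)+C\kappa. \tag{16}$$

By Lemma 1 and the choice of $\sigma$,
$$\mathbb P(|X(t_j)-x_0|>1/\kappa)\le C\kappa,\qquad\mathbb P(|\xi_j|>1/\Lambda)\le\kappa.$$
Therefore $\mathbb E(T-t_j)\le C\kappa$. By (7),
$$w(\zeta_j)\ge g(X(t_j))-R\kappa-C\sqrt{T-t_j+2\kappa}.$$
Using Lemma 1 once more, we find
$$\mathbb Eg(X(T))\le\mathbb Eg(X(t_j))+C\,\mathbb E\sqrt{T-t_j}\le\mathbb Ew(\zeta_j)+C\sqrt\kappa.$$
Finally, $\Phi(t_0,0)\le\mathcal E(t_0)+C\kappa$. Together with (16), this proves the theorem once $\kappa$ is small enough. ∎

## 5. Stable functions and the value of the model game

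A $u$-stable function $c_+$ in the sense of [1] has the following properties, which are all that we need. First, $c_+(T,\cdot)=g$. Second, for any $t<\theta$, $y\in\mathbb R^d$ and $v\in V$ there are a relaxed control $\mu$ and a solution $Y$ of the martingale problem for $\int_UL^2_s[u,v]\,\mu(s,du)$ such that
$$Y(t)=y,\qquad c_+(t,y)\ge\mathbb Ec_+(\theta,Y(\theta)).$$

**Proposition 1.** *Let $c_+$ be $u$-stable, and let $c_*$ be its lower semicontinuous envelope. Then $\min\{c_*,\varphi_1^+\}$ is an upper function.*

*Proof.* The first estimate of Lemma 1 applies to $Y$. Taking $\theta=T$ we get $c_*\ge g-C\sqrt{T-t}$. Property (4) is preserved under the minimum of two functions, so it remains to check it for $c_*$.

Let $c_*-\varphi$ attain the minimum value $0$ at $(t,y)$, where $t<T$. Take $(t_n,y_n)\to(t,y)$ with $\gamma_n=(c_+-\varphi)(t_n,y_n)\to0$, and take $\delta_n\to0$ with $\gamma_n/\delta_n\to0$. For each $v$, stability gives
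$$\gamma_n\ge\mathbb E\int_{t_n}^{t_n+\delta_n}\big(\partial_s\varphi+\min_uL^2_s[u,v]\varphi\big)(s,Y(s))\,ds.$$
Divide by $\delta_n$ and pass to the limit. ∎

The next statement is Ishii's version of Perron's method [5, Section 4]. We include the proof for our class of test functions.

**Proposition 2.** *There is a least upper function $c$. Its upper semicontinuous envelope $c^*$ is a lower function.*

*Proof.* Let $c$ be the lower semicontinuous envelope of the infimum of all upper functions. By Lemma 2, $|c-g|\le C\sqrt{T-t}$.

Let $c-\varphi$ attain the minimum value $0$ at a point $p$ with time coordinate less than $T$. Choose upper functions $c_n$ and points $p_n\to p$ with $c_n(p_n)\to c(p)$. For $\gamma>0$ the functions $c_n-\varphi+\gamma\ell(\cdot-p)$ majorize $\gamma\ell(\cdot-p)$, and their values at $p_n$ tend to $0$. So they attain their minima at points converging to $p$. Write (4) at these points, and let $n\to\infty$ and then $\gamma\to0$. This shows that $c$ is an upper function, necessarily the least one.

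Now let $c^*-\varphi$ attain the maximum value $0$ at such a point $p$, and suppose that $\partial_t\varphi+\min_u\max_vL^2_t\varphi<0$ there. For small $\gamma,\delta>0$, the function $\varphi'=\varphi+\gamma\ell(\cdot-p)-\gamma\ell(\delta)$ satisfies (4) in the $\delta$-neighborhood of $p$, and this neighborhood does not meet $\{t=T\}$. Outside it $\varphi'\ge c$. Hence $\min\{c,\varphi'\}$ is an upper function, and so $c\le\varphi'$. This contradicts $c^*(p)=\varphi(p)$. ∎

Call a family of triplets *$K$-regular* if its drift is $K$-Lipschitz in $x$ and
$$D_\rho\big(N(t,x,u,v),N(t,y,u,v)\big)\le K\rho^2\quad\text{whenever }|x-y|\le\rho.$$
This allows diffusion matrices with a Lipschitz square root. It also allows Lévy measures that are Lipschitz for the quadratic or the linear transport distance, and sums of such measures.

**Theorem 2.** *Assume (L1)–(L4). Let $a^2$ be $K$-regular and satisfy the Isaacs condition. Then the model has a value $\mathrm{Val}^2=\mathrm{Val}^2_\pm$, which is both an upper and a lower function. If $\varepsilon>0$ and*
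$$T|b^1-b^2|\le\varepsilon,\qquad TD_\varepsilon(N^1,N^2)\le\varepsilon^2$$
*at every $(t,x,u,v)$, then*
$$|\mathrm{Val}^1_\pm-\mathrm{Val}^2|\le5e^{2KT}R\varepsilon.$$

*Proof.* The pair $(a^2,a^2)$ satisfies (L5) with $\tilde N^i=0$, $\beta=3K+1$ and every $\varepsilon>0$. For the function $c$ of Proposition 2, Corollary 1 therefore gives
$$c^*\le\mathrm{Val}^2_-\le\mathrm{Val}^2_+\le c\le c^*.$$

Now consider the pair $(a^1,a^2)$, again with $\tilde N^i=0$. The drift term in (3) is at most $(2K+1/T)\rho^2$. By the triangle inequality and (2), the noise term is at most $2K\rho^2+2\rho\varepsilon/T$. Hence (L5) holds with $\beta=4K+3/T$. Apply Corollary 1 and note that $e^{3/2}<5$. ∎

## 6. Optimality of the estimates

**Proposition 3.** *In Theorem 1 the error $\mathcal E(0)$ cannot be replaced by a smaller quantity depending only on $R,\beta,\varepsilon,T$.*

*Proof.* Take games without controls or jumps. Let $g(x)=R|x|$, $G^1=\beta\varepsilon^2I/d$, $G^2=0$ and $b^1=b^2=\frac\beta2\Pi x$, where $\Pi$ is the projection onto a centered ball. Then (L5) holds, and $\mathrm{Val}^2$ is an upper function with $\mathrm{Val}^2(0,0)=0$.

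As the ball grows, $X(T)$ converges in law to a centered Gaussian vector with covariance $\varepsilon^2(e^{\beta T}-1)I/d$. The mean norm of this vector tends to $\varepsilon\sqrt{e^{\beta T}-1}$ as $d\to\infty$. Fatou's lemma completes the proof. ∎

We turn to an arbitrary pair of noises $N^1,N^2$ on $\mathbb R^m$. Let $Z^1,Z^2$ be the corresponding centered Lévy processes, and put
$$\varepsilon_T\triangleq\inf\{\varepsilon>0:\ TD_\varepsilon(N^1,N^2)\le\varepsilon^2\}.$$
For $N^2=0$ this is, up to constants, the quantity by which Marcus and Rosiński [18] estimated $\mathbb E|Z^1(T)|$.

Consider pairs of games in $\mathbb R^{3m+2}$ of the form
$$dX=b(t,X,u,v)\,dt+(dZ^i,0),\qquad i=1,2. \tag{17}$$
The two games share the control sets, a $1$-Lipschitz payoff and the drift. The drift is bounded, continuous, $K$-Lipschitz in $x$, and satisfies the Isaacs condition. Both games have values by Theorem 2.

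**Theorem 3.** *Let $0<K\le1/(4T)$. For any noises $N^1,N^2$ on $\mathbb R^m$,*
$$\frac{\varepsilon_T}{13}\le\sup\big|\mathrm{Val}^1(0,0)-\mathrm{Val}^2(0,0)\big|\le2\varepsilon_T,$$
*where the supremum is over all pairs (17), with no common bound on $|b|$.*

The lower estimate rests on the following lemma. For the quadratic cost compare [13].

**Lemma 7.** *For $\varepsilon>0$ and any couplings of $Z^1(\delta)$ and $Z^2(\delta)$,*
$$\liminf_{\delta\downarrow0}\delta^{-1}\mathbb Eq_\varepsilon\big(Z^1(\delta)-Z^2(\delta)\big)\ge D_\varepsilon(N^1,N^2).$$

*Proof.* Take a sequence of $\delta$ realizing the lower limit. Let $\pi_\delta$ be the joint law divided by $\delta$, and write $\zeta=(h,h')\in\mathbb R^{2m}$. By (6) the integrals $\int\ell\,d\pi_\delta$ are bounded. So, along a subsequence, there is a measure $\pi$ on $\mathbb R^{2m}\setminus\{0\}$ such that $\int f\,d\pi_\delta\to\int f\,d\pi$ for all bounded continuous $f$ vanishing near $0$.

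Fix a compactly supported cut-off $\chi\ge0$ equal to $1$ near $0$. Along a further subsequence,
$$\int\chi\,\zeta\zeta^{\top}d\pi_\delta\to\Gamma+\int\chi\,\zeta\zeta^{\top}d\pi,$$
where $\Gamma\ge0$ by Fatou's lemma. Hence, if a bounded continuous function $f$ equals $\langle S\zeta,\zeta\rangle$ near $0$, then
$$\int f\,d\pi_\delta\to\operatorname{tr}(S\Gamma)+\int f\,d\pi. \tag{18}$$

On the other hand, $\delta^{-1}\mathbb Ef(Z^i(\delta))\to N^i[f]$ for $f\in C_b^2(\mathbb R^m)$ with $f(0)=0$. Functions vanishing near $0$ show that $\pi$ is a coupling of $\nu^1$ and $\nu^2$. Functions quadratic near $0$ then show that the diagonal blocks of $\Gamma$ are $G^1$ and $G^2$.

Apply (18) to $f=\min\{q_\varepsilon(h-h'),n\}$. The trace term is at least $W^2(G^1,G^2)$. It remains to let $n\to\infty$. ∎

*Proof of Theorem 3.* If $\varepsilon>\varepsilon_T$, then by (2) condition (L5) holds with $\tilde N^i=0$ and $\beta=2K+1/T\le3/(2T)$. Corollary 1 gives the upper estimate, since $e^{3/2}-1<4$.

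For the lower estimate we build a game of $n$ rounds. In each round the first player declares an increment of the noise and pays a price for the declaration. The second player sets the price beforehand. At the end the first player also pays for the accumulated mismatch. Truthful declarations will cost almost nothing under the noise $Z^2$, whereas all declarations will be costly under $Z^1$.

*Step 1: prices.* Let $0<\varepsilon<\varepsilon_T$, so that $TD_\varepsilon(N^1,N^2)>\varepsilon^2$. By Lemma 7 we can fix $n$ such that, for $\delta=T/n$, the optimal cost $q_\varepsilon$ of coupling $Z^1(\delta)$ and $Z^2(\delta)$ exceeds $\varepsilon^2/n$. Kantorovich duality [22, Theorem 1.3] gives bounded continuous functions $\phi,\psi$ with
$$\phi(h)-\psi(h')\le q_\varepsilon(h-h'),\qquad\mathbb E\phi(Z^1(\delta))\ge\varepsilon^2/n,\qquad\mathbb E\psi(Z^2(\delta))=0. \tag{19}$$
We may assume that $\psi$ is Lipschitz: replace it by $\sup_h[\phi(h)-q_\varepsilon(h-\cdot)]$ and add a constant to both functions.

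Let $\mathcal A_2\triangleq\{(p,\theta)\in\mathbb R^m\times[0,1]:|p|\le1\}$. The price of a declaration $h'$ is
$$f(p,\theta,h')\triangleq\langle p,h'\rangle+\frac{\theta\,\psi(h')}{9\varepsilon}.$$

*Step 2: one round.* For $x\in\mathbb R^m$ and $0\le k\le n$ put
$$F(x)\triangleq\max_{|p|\le1}\big[\langle p,x\rangle-2\varepsilon|p|^2\big],\qquad F_k(x)\triangleq\max\Big\{|x|,\ F(x)+\frac{\varepsilon(n-k)}{9n}\Big\}.$$
Then $F_n(x)=|x|$ and $F_0(0)=\varepsilon/9$. We claim that for $k<n$ there is a Borel choice $x\mapsto(p,\theta)\in\mathcal A_2$ such that, for all $h,h'$,
$$F_{k+1}(x+h-h')+f(p,\theta,h')\ge F_k(x)+\langle p,h\rangle+\frac\theta{9\varepsilon}\Big(\phi(h)-\frac{\varepsilon^2}n\Big). \tag{20}$$

If $F_k(x)=|x|$, then $x\ne0$, and (20) holds with $\theta=0$ and $p=x/|x|$.

Otherwise $|x|-F(x)<\varepsilon/9$. This difference is nondecreasing in $|x|$, and $F(x)=|x|^2/(8\varepsilon)$ for $|x|\le4\varepsilon$. Hence $|x|\le\varepsilon/4$. Take $\theta=1$ and $p=x/(4\varepsilon)$, and put $e=h-h'$. In the definition of $F(x+e)$ use the vector $p+p'$, where $p'$ has the direction of $e$ and length $\min\{|e|/(4\varepsilon),15/16\}$. We get
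$$F(x+e)-F(x)-\langle p,e\rangle\ge|p'||e|-2\varepsilon|p'|^2\ge\min\Big\{\frac{|e|^2}{8\varepsilon},\frac{15|e|}{32}\Big\}\ge\frac{q_\varepsilon(e)}{9\varepsilon}.$$
Together with (19) this proves (20).

*Step 3: the dynamics.* Let $t_k=k\delta$ and $0<\gamma<\delta/3$. Let $\mathcal A_1\subset\mathbb R^m$ be the closed centered ball of radius $\varrho$. Choose continuous functions $\alpha_2,\alpha_1,\alpha_0\ge0$ supported, respectively, in the unions over $k$ of the intervals
$$[t_k,t_k+\gamma],\qquad[t_{k+1}-2\gamma,t_{k+1}-\gamma],\qquad[t_{k+1}-\gamma,t_{k+1}],$$
with integral $1$ over each of the corresponding intervals.

The state is $(x,y,z_1,z_2)\in\mathbb R^m\times\mathbb R\times\mathbb R^m\times\mathbb R^{m+1}$. For $\lambda>0$ let $\hat z_j$ be the projection of $z_j/\lambda$ onto $\mathcal A_j$. Put $U=\mathcal A_1-\mathcal A_1$, $V=\mathcal A_2-\mathcal A_2$, $g=(|x|+y)/\sqrt2$, and
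$$\begin{aligned}dz_1&=\lambda\alpha_1(t)u\,dt,& dx&=-\alpha_0(t)\hat z_1\,dt+dZ^i,\\ dz_2&=\lambda\alpha_2(t)v\,dt,& dy&=\alpha_0(t)f(\hat z_2,\hat z_1)\,dt.\end{aligned}$$
The controls are separated, so the Isaacs condition holds. The Lipschitz constant of the drift is $O(1/\lambda)$. Given $\gamma$ and $\varrho$, we choose $\lambda$ so that it is at most $K$.

In any realization, $X-\int b\,dt$ has constant deterministic characteristics. It is therefore a Lévy process relative to the filtration [11, Theorems II.2.42 and II.4.15], and the above equations hold. Let $h_k$ be the increment of $Z^i$ over round $k$. Let $h_k'$ and $(p_k,\theta_k)$ be the values of $\hat z_1$ and $\hat z_2$ at the end of this round. Then
$$x(t_{k+1})=x(t_k)+h_k-h'_k,\qquad y(t_{k+1})=y(t_k)+f(p_k,\theta_k,h'_k).$$
Note that player $j$ can move $z_j/\lambda$ from any point of $\mathcal A_j$ to any other by one constant control.

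*Step 4: the values.* In game 1, let the second player choose $(p_k,\theta_k)$ at time $t_k$ according to Step 2. By (19) and (20), the sequence $F_k(x(t_k))+y(t_k)$ is a submartingale whatever the first player does. Hence
$$\mathrm{Val}^1(0,0)\ge\frac{\varepsilon}{9\sqrt2}.$$

In game 2, the first player observes the increment $h_k^\circ$ of $x$ over $[t_k+\gamma,t_{k+1}-2\gamma]$, which equals the increment of $Z^2$ there. Let this player take as $h_k'$ the projection of $h_k^\circ$ onto $\mathcal A_1$. The quantity
$$\omega\triangleq\mathbb E|h_k-h_k^\circ|+\mathbb E|h_k^\circ-h_k'|$$
tends to $0$ as $\gamma\to0$ and $\varrho\to\infty$.

The pair $(p_k,\theta_k)$ is $\mathcal F_{t_k+\gamma}$-measurable, so it is independent of the centered vector $h_k^\circ$. By (19) and the Lipschitz property of $\psi$, we have $\mathbb Ef(p_k,\theta_k,h_k')\le C'\omega$, with $C'$ independent of $\gamma,\varrho,\lambda$. Also $\mathbb E|x(T)|\le n\omega$. Thus
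$$\mathrm{Val}^2(0,0)\le n(1+C')\omega.$$
Let $\omega\to0$ and then $\varepsilon\uparrow\varepsilon_T$. Since $9\sqrt2<13$, the lower estimate follows. ∎

*Remark 2.* The truncation in $q_\rho$ changes the order of the error. If $G^1=G^2$ and $\int|h|\,d|\nu^1-\nu^2|=\gamma$, then $\varepsilon_T\le4\gamma T$. The quadratic transport distance can be $\sqrt\gamma$ in this case, as for $\nu^1=\gamma\delta_1$ and $\nu^2=0$. If $Z^1=\sigma Z$ with $Z$ symmetric $\alpha$-stable, $1<\alpha<2$, and $Z^2=0$, then $\varepsilon_T$ is a constant multiple of $\sigma T^{1/\alpha}$. Here both $\Theta$ and the quadratic distance are infinite.

*Remark 3.* The drifts in the proof of Theorem 3 are large and depend on time. The theorem concerns estimates that are uniform in the size of the drift, as (1) and Theorems 1 and 2 are. It does not exclude better estimates with constants depending on $M$.
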